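# Learning Properties of Quantum States from Sources with Bounded Quantum Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Many efficient algorithms for learning quantum states measure several copies jointly and assume that the copies are independent and identically distributed (i.i.d.). For arbitrary sources, the known general methods for removing this assumption cost a power of the dimension. We show that the dimension can be replaced by the number of qubits that the source stores. Suppose a source emits $N$ systems in sequence, receives no feedback, and keeps at most $q$ qubits and any amount of classical data between emissions. We prove that $k$ randomly chosen systems are within trace distance $O((k^3q/N)^{1/3})$ of a mixture of i.i.d. states, in every dimension. Every $k$-copy algorithm can therefore be run unchanged on such a source, using $O(k^3q)$ systems at constant error. For convex tasks, its prediction is correct for an unmeasured test system. For other tasks, the guarantee concerns the state drawn in the mixture. With polynomially more systems, the sample is also nearly independent of the source's final quantum memory, given a classical variable. Conversely, we exhibit a verification task with i.i.d. copy complexity $O(k)$ for which every learner given shuffled systems needs $\Omega(k^2q)$ of them. The linear dependence on $q$ is thus optimal, and a factor of $k$ remains open.

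## 1 Introduction

A device that prepares quantum states rarely forgets its past. Its parameters drift, its environment stays coherent from one run to the next, and an untrusted device may entangle its outputs on purpose. Fawzi, Kueng, Markham and Oufkir [1] developed a framework for learning in this situation. The systems are shuffled, some are used for training, and the prediction is judged on a system that was left unmeasured.

They showed that a non-adaptive algorithm with single-copy measurements can be adapted to this setting at a cost logarithmic in the dimension $d$. For a general $k$-copy algorithm, their method needs about $k^3d^2\log d$ systems, which is exponential in the number of qubits per system. This is prohibitive for swap tests, Bell sampling and the other collective measurements behind exponential advantages in learning. They asked whether general algorithms admit an efficient extension or face an information-theoretic limit.

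We answer this question in terms of the quantum memory of the source. If the source carries $q$ qubits from one emission to the next, then $O(k^3q)$ systems suffice, whatever the dimension (Theorem 2.1). The learner only has to choose $k$ systems at random and apply the i.i.d. algorithm. The result rests on a de Finetti theorem in trace norm whose error involves neither $d$ nor the dimension $2^q$ of the memory (Theorem 2.2). We extend it to include the memory that the source keeps at the end (Theorem 2.3). We also show that $\Omega(k^2q)$ systems can be necessary (Theorem 2.4), so some bound on the memory is needed for a dimension-free result.

## 2 Results

We first describe the sources and how an algorithm is evaluated. We then state the learning theorem and the de Finetti theorems behind it, and finally apply them to verification.

### 2.1 Evaluating a learning algorithm on a source with memory

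A *source with $q$ qubits of memory* holds a register of dimension $2^q$ and a classical record of unlimited size. At step $i$ it applies an arbitrary quantum instrument, chosen according to its record. The instrument maps the register to a $d$-dimensional system $A_i$ and a new register, and its outcome is appended to the record. The source emits $A_i$ and moves on. Its workspace within a step is unrestricted. It may know the learner's algorithm, but it receives no information during the run. We take $q\ge1$ and denote the final register by $E$.

As in [1], the systems are permuted uniformly at random, and the permutation is hidden. Let $\bar\rho$ be the resulting state. An algorithm $\mathcal B$ measures $A_1\cdots A_{N-1}$ and outputs a prediction $p$ from a finite set. Let $\bar\rho_p$ be the state of the test system $A_N$ conditioned on $p$. A task is specified by sets $\mathrm{SUCCESS}_\varepsilon$ of correct pairs $(p,\sigma)$, and the error probability is

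$$
\delta_{\mathcal B}(N,\rho,\varepsilon)=\mathbb P\big[(p,\bar\rho_p)\notin\mathrm{SUCCESS}_\varepsilon\big].
$$

The task is *robust* if $(p,\sigma)\in\mathrm{SUCCESS}_\varepsilon$ and $\|\sigma-\xi\|_1\le\varepsilon'$ imply $(p,\xi)\in\mathrm{SUCCESS}_{\varepsilon+\varepsilon'}$. We call it *convex* if each prediction is correct on a convex set of states. Shadow tomography, state tomography and agnostic learning of a class of pure states are all convex.

A *convex loss* is a function $\ell(p,\sigma)\in[0,1]$ that is convex in $\sigma$ and 1-Lipschitz in $\sigma$ for the trace norm.

### 2.2 Running a learning algorithm designed for i.i.d. inputs

**Theorem 2.1** (General algorithms on sources with bounded memory). *Let $\mathcal A$ be any algorithm acting on $k$ systems, let $0<\gamma\le1$, and let*

$$
N\ \ge\ 2^{14}\,(k+1)^3q/\gamma^3 .
$$

*Let $\mathcal B$ apply $\mathcal A$ to the first $k$ shuffled systems. For every source with $q$ qubits of memory, the following hold.*

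*(a) There is a probability measure $\mu$ on states, not depending on $\mathcal A$, such that the joint state of $p$ and the test system is within $\gamma$ in trace norm of this ideal experiment: draw $\sigma\sim\mu$, run $\mathcal A$ on $\sigma^{\otimes k}$, and prepare the test system in the state $\sigma$.*

*(b) For every convex loss,*

$$
\mathbb E\,\ell(p,\bar\rho_p)\ \le\ \sup_\sigma\ \mathbb E_{p\sim\mathcal A(\sigma^{\otimes k})}\,\ell(p,\sigma)+3\gamma .
$$

*(c) For every robust convex task and $0<\varepsilon\le1$,*

$$
\delta_{\mathcal B}(N,\rho,2\varepsilon)\ \le\ \frac2\varepsilon\Big(\sup_\sigma\delta_{\mathcal A}(k,\sigma^{\otimes k},\varepsilon)+3\gamma\Big).
$$

Compared with Theorem 2.1 of [1], the factor $d^2\log d$ is replaced by $q$, and no calibration measurement is used. The algorithm $\mathcal B$ runs the same circuit as $\mathcal A$ and needs to store only $k$ systems. Part (a) applies to all tasks. Convexity cannot be dropped from part (c), even for a source with no quantum memory (Remark 4.7).

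Theorem 2.1 follows from a de Finetti theorem.

**Theorem 2.2** (De Finetti theorem for bounded memory). *Let $0<\gamma\le1$ and $N\ge2^{14}k^3q/\gamma^3$. For every source with $q$ qubits of memory, there is a probability measure $\mu$ on states such that*

$$
\Big\|\bar\rho^{A_1\cdots A_k}-\int\sigma^{\otimes k}\,d\mu(\sigma)\Big\|_1\le\gamma .
$$

The proof cuts the sequence into blocks. However long the blocks are, any $k$ of them have total correlation at most $2kq$. One more system in each block therefore adds little correlation on average. This allows every block to manufacture substitutes for its own systems, by the forging map of [4].

Forging transposes the substitutes, and a partial transposition can be detected by an entangled measurement. We forge *all* blocks at once. The transposition is then global and preserves the trace distance. Each round doubles the length of the blocks without increasing their correlation, so the errors form a geometric series. Once the blocks are long enough, a dimension-dependent de Finetti theorem applies at negligible cost.

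The argument uses only the bound on correlations between blocks. It therefore covers any state that can be divided into many blocks, each having a small mutual information per system with the rest (Theorem 4.6).

In cryptographic applications, the source may later use the memory it has kept. The next theorem covers this case.

**Theorem 2.3** (Quantum side information). *There is a universal constant $C$ such that the following holds for $0<\gamma\le1$ and $N\ge Ck^3q^5/\gamma^{10}$. For every source with $q$ qubits of memory, there is an ensemble $(p_y,\sigma_y,\omega_y)$ such that*

$$
\Big\|\bar\rho^{A_1\cdots A_kE}-\sum_yp_y\,\sigma_y^{\otimes k}\otimes\omega_y^E\Big\|_1\le\gamma .
$$

*The same holds if the classical record of the source is included in $E$.*

### 2.3 Application: verification

A verification task consists of a set of honest states and a convex loss with $\ell(\mathrm{reject},\cdot)=0$. Typically $\ell(\mathrm{accept},\sigma)$ is the distance from $\sigma$ to a convex set of safe states. A verifier should accept honest i.i.d. inputs. Its *soundness error* on a source is

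$$
\mathbb P[\mathrm{accept}]\cdot\ell(\mathrm{accept},\bar\rho_{\mathrm{accept}}).
$$

By Theorem 2.1(b), every i.i.d. verifier stays sound against sources with $q$ qubits of memory, up to an additional error $3\gamma$. Its behaviour on honest inputs is unchanged. The following theorem limits any improvement, including improvements obtained by designing a new verifier.

**Theorem 2.4** (Lower bound). *For all integers $L\ge1$ and $q\ge4$, there is a verification task in dimension at most $Lq^4$ with the following properties.*

*(a) A verifier using $k=O(\sqrt L)$ copies always accepts honest i.i.d. inputs and has soundness error at most $1/10$ on all i.i.d. inputs.*

*(b) Suppose a verifier in the shuffled model uses $N\le Lq/80$ systems and accepts every honest i.i.d. input with probability at least $9/10$. Then its soundness error is at least $7/20$ on some source with $q$ qubits of memory.*

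For $L=1$, the task is to accept pure product states while certifying that the test system is close to separable. A constant number of i.i.d. copies suffices. Against a source with $q$ qubits of memory, in the dimension given by the theorem, $\Theta(q)$ systems are necessary and sufficient.

## 3 Discussion

### 3.1 Related work

**De Finetti theorems.** For arbitrary permutation-invariant states, the trace-norm error $O(d^2k/N)$ of [2] was improved to $O(dk/N)$ in [3], where the dependence on $d$ is optimal. A logarithmic dependence on $d$ is available for restricted measurements [7, 8]. The most general class treated so far is that of measurements with positive partial transpose, in the work of Jeronimo, Wu and Xu [4]. The forging map and the doubling by three groups that we use are due to them. Our estimate for forging uses the interpolation method of [9].

**Faithfulness of entanglement measures.** For two blocks, the increment of total correlation in our proof is the quantity that defines the conditional entanglement of mutual information [6]. A recent paper [5] establishes dimension-independent faithfulness of that measure. Approximate separability of one fixed tuple of systems is a statement of this kind, and we claim no priority for it.

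Learning requires more, since a symmetric separable state of $k$ systems can be far from every mixture of i.i.d. states. We need one classical model that serves all choices of $k$ blocks, with an error that does not grow with the number of blocks (Proposition 4.5). Theorem 2.3 also includes a system that cannot be forged. We handle it by the conditioning method of [10, 11]. Our proofs do not rely on [5].

**Learning without independence.** Besides [1], there are results for independent but non-identical inputs [12], and for tomography and classical shadows of adaptive sources with single-copy measurements [13]. Theorem 2.1 allows arbitrary collective measurements, at the price of an assumption on the source.

**Bounded memory.** Our sources generate mixtures of matrix product states [14]. Bounding the quantum memory of an adversary while leaving its classical memory free is the assumption of the bounded-quantum-storage model [15].

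### 3.2 Future directions

We do not determine the optimal dependence on $k$, which lies between $k^2q$ and $k^3q$. The extra factor arises because we use about $k^2$ blocks, each of length about $kq$. We have not optimized the exponents in Theorem 2.3. It would also be useful to treat sources that receive feedback, and to develop a corresponding theory for quantum processes.

## 4 Methods

Section 4.1 collects preliminaries. Section 4.2 proves the main technical statement. Sections 4.3 to 4.6 prove Theorems 2.2, 2.3, 2.1 and 2.4, in that order.

### 4.1 Notation and preliminaries

All Hilbert spaces are finite-dimensional, instruments have finitely many outcomes, and logarithms are natural. We write $S$, $I$ and $D$ for entropy, mutual information and relative entropy. The fidelity and the Bures distance are

$$
F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1,\qquad \mathrm b(\rho,\sigma)=\sqrt{2-2F(\rho,\sigma)}.
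$$

The Bures distance is a metric. It contracts under channels and is invariant under transposing both arguments. It satisfies

$$
\tfrac12\|\rho-\sigma\|_1\le\mathrm b(\rho,\sigma),\qquad
\mathrm b(\rho,\sigma)^2\le\min\{\|\rho-\sigma\|_1,\ D(\rho\|\sigma)\}.
$$

For blocks of systems $X_1,\dots,X_r$ and a tuple $J$ of distinct indices, the *total correlation* is

$$
T(X_J)=D\Big(\rho^{X_J}\,\Big\|\,\bigotimes_{b\in J}\rho^{X_b}\Big)=\sum_{b\in J}S(X_b)-S(X_J).
$$

It does not increase when channels act separately on the blocks. We write $R_b$ for a uniformly random system of block $X_b$, with its position forgotten. These choices are independent across blocks.

We use one dimension-dependent result, due to Chiribella [16].

**Fact.** *Suppose every output of a channel is a permutation-invariant state of $M$ systems of dimension $d$. Then its restriction to one output system is within $O(d^2/M)$ in diamond norm of a measure-and-prepare channel. The constant is universal.*

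**Lemma 4.1** (Intervals). *The classical record of a source with $q$ qubits of memory can be refined so that, given the record, every interval of emitted systems is supported on a subspace of dimension at most $4^q$.*

*Proof.* Refine the record so that the initial register is pure and each outcome has a single Kraus operator. Given the record, the unnormalized state is $K_N\cdots K_1|\phi\rangle$, where $K_i$ maps the register to $A_i$ and the register. The interval $[u,v]$ is supported on the span of the vectors

$$
(\mathbb I\otimes\langle\beta|)\,K_v\cdots K_u\,|\alpha\rangle,
$$

where $\alpha$ and $\beta$ range over a basis of the register. ∎

**Lemma 4.2** (Sampling). *Let $r\ge k$ disjoint blocks of $m$ systems cover all but fewer than $m$ of the $N$ systems. Let $J$ be a uniformly random $k$-tuple of distinct blocks.*

*(a) For every state on $A_1\cdots A_NE$,* $\ \|\bar\rho^{A_1\cdots A_kE}-\mathbb E_J\,\rho^{R_JE}\|_1\le k(k+1)/r$.

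*(b) For any states $\sigma_1,\dots,\sigma_r$ with average $\bar\sigma$,* $\ \|\mathbb E_J\bigotimes_{b\in J}\sigma_b-\bar\sigma^{\otimes k}\|_1\le k(k-1)/r$.

*Proof.* A uniform $k$-tuple of distinct systems fails to lie in $k$ distinct blocks with probability at most $k/r+\binom k2/r$. Conditioned on lying in distinct blocks, it is distributed as $R_J$. This proves (a). For (b), $k$ independent uniform indices contain a repetition with probability at most $\binom k2/r$, as in [17]. ∎

### 4.2 Forging all blocks at once

Let $\Theta$ be a positive definite state on $Y\otimes P$. For $t\in\mathbb R$, put $z=(1+it)/2$ and define a map from $P$ to $Y$ by

$$
\mathcal F^t_\Theta(Z)=\operatorname{Tr}_P\Big[\Theta\,\big(\mathbb I_Y\otimes\Theta_P^{-z}\,Z\,\Theta_P^{-\bar z}\big)\Big].
$$

Here $\Theta_P$ is the marginal on $P$. This is a rotated form of the forging map of [4]. It has three properties.

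1. The map $Z\mapsto\mathcal F^t_\Theta(Z)^{\mathsf T}$ is a channel. Indeed, $Z\mapsto(\operatorname{Tr}_P[\Theta(\mathbb I\otimes Z)])^{\mathsf T}$ has Choi matrix $\Theta^{\mathsf T}\ge0$. The trace is preserved because $\Theta_P^{-\bar z}\Theta_P\Theta_P^{-z}=\mathbb I$.
2. Tracing out part of $Y$ gives the map associated with the corresponding marginal of $\Theta$.
3. If $\Theta=\bigotimes_b\Theta_b$, then $\mathcal F^t_\Theta=\bigotimes_b\mathcal F^t_{\Theta_b}$.

Let $\beta_0(t)=\pi/(2\cosh(\pi t)+2)$. This is a probability density on $\mathbb R$.

**Lemma 4.3** (Forging error). *For positive definite states $\omega$ and $\Theta$ on $Y\otimes P$,*

$$
\int\beta_0(t)\ \mathrm b\big(\omega_Y,\mathcal F^t_\Theta(\omega_P)\big)^2\,dt\ \le\ \Delta:=D(\omega\|\Theta)-D(\omega_P\|\Theta_P).
$$

*Proof.* For complex $z$, put

$$
\Xi_z=\Theta^z\,\Theta_P^{-z}\,\omega_P^z,\qquad G(z)=\operatorname{Tr}[\omega^{1-z}\,\Xi_z].
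$$

The function $G$ is entire and is bounded on the strip $0\le\operatorname{Re}z\le1/2$. It satisfies $G(0)=1$ and $G'(0)=-\Delta$. On the line $\operatorname{Re}z=0$, it is the expectation of a unitary in the state $\omega$, so $|G|\le1$ there.

Now let $z=(1+it)/2$. Operators acting only on $P$ can be cycled inside $\operatorname{Tr}_P$, so

$$
\operatorname{Tr}_P[\Xi_z^\dagger\Xi_z]
=\operatorname{Tr}_P\big[\omega_P^{\bar z}\Theta_P^{-\bar z}\,\Theta\,\Theta_P^{-z}\omega_P^z\big]
=\mathcal F^t_\Theta(\omega_P).
$$

In particular, $\Xi_z^\dagger\Xi_z$ is a state. On this line $\omega^{1-z}=(\omega^z)^\dagger$. Polar decomposition gives $|\operatorname{Tr}M^\dagger M'|\le F(M^\dagger M,M'^\dagger M')$ for any square matrices $M,M'$. Hence

$$
|G(z)|\le F(\omega,\Xi_z^\dagger\Xi_z)\le F\big(\omega_Y,\mathcal F^t_\Theta(\omega_P)\big)\le1. \tag{1}
$$

Thus $f=1-\operatorname{Re}G$ is bounded and harmonic on the strip, and nonnegative on both edges. Apply the Poisson formula for the strip and drop the contribution of the left edge. For $0<\theta<1$,

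$$
f(\theta/2)\ \ge\ \int\frac{\sin\pi\theta}{2(\cosh\pi t+\cos\pi\theta)}\ f\Big(\frac{1+it}2\Big)\,dt .
$$

Divide by $\theta$ and let $\theta\to0$. Fatou's lemma gives

$$
\int\beta_0(t)\,f\Big(\frac{1+it}2\Big)\,dt\le\frac\Delta2 .
$$

By (1), $\mathrm b(\omega_Y,\mathcal F^t_\Theta(\omega_P))^2\le2f((1+it)/2)$, which completes the proof. ∎

Call a state *blockwise symmetric* if it is invariant under permutations within each block. Write $\rho_J^{(j)}$ for its marginal on the first $j$ systems of each block in $J$. In the rest of this subsection, $J$ has an arbitrary fixed distribution.

**Lemma 4.4** (Doubling). *Let $\rho$ be a positive definite, blockwise symmetric state with $3n$ systems in each block, and suppose $\mathbb E_JT(X_J)\le\tau$. There are channels, one for each block, with permutation-invariant outputs on $6n$ systems, such that the output state $\tilde\rho$ satisfies*

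$$
\mathbb E_J\ \mathrm b\Big(\rho_J^{(1)},\big(\tilde\rho_J^{(1)}\big)^{\mathsf T}\Big)^2\le\frac\tau n .
$$

*Proof.* Let $T_J(j)$ be the total correlation of $\rho_J^{(j)}$ between blocks, with $T_J(0)=0$. For $0\le j<n$, apply Lemma 4.3 with

$$
\omega=\rho_J^{(j+1)},\qquad \Theta=\Theta_{J,j}:=\bigotimes_{b\in J}\rho_b^{(j+1)}.
$$

Take $P$ to be the first $j$ systems of each block in $J$, and $Y$ the next system of each. Then $\omega_Y=\rho_J^{(1)}$ by symmetry, and $\Delta=T_J(j+1)-T_J(j)$.

These increments sum to $T_J(n)\le T(X_J)$. Averaging over $J$, $j$ and $t$ shows that a single pair $(j,t)$ satisfies

$$
\mathbb E_J\ \mathrm b\Big(\rho_J^{(1)},\ \mathcal F^t_{\Theta_{J,j}}\big(\rho_J^{(j)}\big)\Big)^2\le\frac\tau n. \tag{2}
$$

Fix this pair and define the channel on block $b$ as follows.

1. Split the block into three groups of $n$ systems, and keep only the first $j$ systems of each group.
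2. Apply to each group the transposed forging map of $\rho_b^{(j+2n)}$, with $P$ its first $j$ systems and $Y$ its other $2n$ systems. This marginal exists because $j+2n\le3n$.
3. Permute the $6n$ outputs uniformly at random.

By property 1, this is a channel. Consider one output system from each block in $J$. Whichever groups these outputs come from, the corresponding inputs have joint state $\rho_J^{(j)}$, by blockwise symmetry. By property 2, each output is produced by the transposed forging map of $\rho_b^{(j+1)}$. Property 3 now gives

$$
\tilde\rho_J^{(1)}=\mathcal F^t_{\Theta_{J,j}}\big(\rho_J^{(j)}\big)^{\mathsf T}.
$$

The transposition acts on all the systems, so (2) is the claimed bound. ∎

**Proposition 4.5** (One classical model for all samples). *Let $\rho$ be any state on $r$ blocks of $m\ge3$ systems, and suppose $\mathbb E_JT(X_J)\le\tau$ with $\tau>0$. There are measurements on the individual blocks, with outcomes $x_b$, and states $\sigma_{b,x_b}$, such that*

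$$
\Big(\mathbb E_J\ \mathrm b\Big(\rho^{R_J},\ \mathbb E_x\bigotimes_{b\in J}\sigma_{b,x_b}\Big)^2\Big)^{1/2}\le8\sqrt{\frac\tau m}.
$$

*Here $x=(x_1,\dots,x_r)$ is distributed as the outcome of these measurements on $\rho$. The measurements do not depend on the realization of $J$.*

*Proof.* Put $n=\lfloor m/3\rfloor\ge m/5$. Permute each block at random and keep $3n$ of its systems. The first system of block $b$ is now $R_b$.

Apply Lemma 4.4 repeatedly. Before each application, depolarize every system slightly to make the state positive definite. The noise can be chosen so that its total contribution to the error is arbitrarily small.

All these operations act separately on the blocks and preserve blockwise symmetry. The bound $\tau$ therefore remains valid in every round, while $n$ doubles. After an even number of rounds the transpositions cancel. By the triangle inequality for $\mathrm b$ and Minkowski's inequality, the accumulated error apart from the noise is at most

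$$
\sum_{i\ge0}\sqrt{\frac{\tau}{2^in}}\ \le\ \frac{\sqrt5}{1-2^{-1/2}}\sqrt{\frac\tau m}\ <\ 7.7\sqrt{\frac\tau m}.
$$

At this point each original block has passed through a channel with permutation-invariant output on $M$ systems, where $M$ is as large as we wish. By the Fact, replacing each one-system restriction by a measure-and-prepare channel changes every output state by $O(rd^2/M)$ in trace norm. Choose $M$ large enough, and the noise weak enough, that the total error is below $8\sqrt{\tau/m}$. These measure-and-prepare channels supply the required measurements and states. ∎

### 4.3 De Finetti theorem without dimension dependence

**Theorem 4.6** (Weakly correlated blocks). *Let $r\ge k$ disjoint blocks of $m\ge3$ systems cover all but fewer than $m$ of the $N$ systems. Suppose $\mathbb E_JT(X_J)\le\tau$, with $\tau>0$, for a uniformly random $k$-tuple of distinct blocks. Then there is a probability measure $\mu$ on states such that*

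$$
\Big\|\bar\rho^{A_1\cdots A_k}-\int\sigma^{\otimes k}\,d\mu(\sigma)\Big\|_1\le16\sqrt{\frac\tau m}+\frac{2k^2}r .
$$

*If every block has mutual information at most $Q>0$ with the other blocks, one may take $\tau=kQ$.*

*Proof.* Take the measurements and states of Proposition 4.5, and let $\mu$ be the distribution of $\frac1r\sum_b\sigma_{b,x_b}$. We make three replacements.

1. Lemma 4.2(a) replaces $\bar\rho^{A_1\cdots A_k}$ by $\mathbb E_J\rho^{R_J}$, at cost $k(k+1)/r$.
2. Proposition 4.5 replaces this by $\mathbb E_x\mathbb E_J\bigotimes_{b\in J}\sigma_{b,x_b}$, at cost $16\sqrt{\tau/m}$.
3. Lemma 4.2(b), applied for each $x$, gives the mixture of i.i.d. states, at cost $k(k-1)/r$.

The last assertion follows from $T(X_J)=\sum_iI(X_{b_i}:X_{b_1}\cdots X_{b_{i-1}})$, where $J=(b_1,\dots,b_k)$. ∎

*Proof of Theorem 2.2.* By convexity, we may condition on the refined record of Lemma 4.1. Use consecutive intervals of length $m=\lceil2048\,kq/\gamma^2\rceil$ as blocks, and put $r=\lfloor N/m\rfloor$.

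Each block has entropy at most $2q\ln2\le2q$, so $T(X_J)\le2kq$. The assumption on $N$ gives $r\ge4k^2/\gamma$. Both terms in Theorem 4.6 are then at most $\gamma/2$. ∎

### 4.4 Including the memory of the source

We first make a larger sample nearly independent by measuring other blocks. We then use the fact that $q$ qubits cannot be correlated with many independent systems.

*Proof of Theorem 2.3.* Condition on the refined record. Averaging over it at the end gives both versions of the theorem. Set

$$
g=\lceil64q/\gamma^2\rceil,\qquad K=gk,\qquad m=\lceil10368\,Kq/\gamma^2\rceil .
$$

Use $r=\lfloor N/m\rfloor$ consecutive intervals of length $m$ as blocks. For a suitable constant $C$, the assumption on $N$ gives $r\ge2mK$.

By Lemma 4.1, each block is supported on a subspace of dimension at most $4^q$. This remains true after conditioning on measurements of other blocks. Thus every unmeasured block has entropy at most $2q$ in every conditional state below.

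**Step 1: conditioning.** We perform rounds $i=0,\dots,m-1$. At the start of round $i$, let $y_i$ be the history, $\Omega_i$ the set of unmeasured blocks, and $\rho^{y_i}$ the conditional state.

Apply Proposition 4.5 to this state, with $J$ a uniform $K$-tuple of distinct blocks of $\Omega_i$ and $\tau=2Kq$. This assigns a measurement to each block of $\Omega_i$. Choose a uniform set $J'\subset\Omega_i$ of $K-1$ blocks, perform their measurements, and add $J'$ and the outcomes to the history. Throughout, $|\Omega_i|\ge r/2$.

Define

$$
\Phi_i=\mathbb E\ \frac1{|\Omega_i|}\sum_{b\in\Omega_i}S(X_b)_{\rho^{y_i}}\ \in[0,2q].
$$

A uniform block $b$ of $\Omega_i\setminus J'$ is also uniform in $\Omega_i$. Therefore

$$
\Phi_i-\Phi_{i+1}=\mathbb E\ I(X_b:x_{J'})_{\rho^{y_i}} .
$$

Let $T(x_J)$ be the total correlation of the outcomes that would be obtained by measuring the blocks in $J$. The chain rule and data processing give

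$$
T(x_J)\le\sum_{b\in J}I(X_b:x_{J\setminus b}).
$$

Hence $\mathbb E\,T(x_J)\le K(\Phi_i-\Phi_{i+1})$. Summing over the $m$ rounds shows that some round $i$ has

$$
\mathbb E\,T(x_J)\le2Kq/m .
$$

Stop at the start of that round, and write $y=y_i$ and $\Omega=\Omega_i$. Put $\sigma_b^y=\mathbb E[\sigma_{b,x_b}\mid y]$. By data processing and $\mathrm b^2\le D$, the squared Bures distance between $\mathbb E[\bigotimes_{b\in J}\sigma_{b,x_b}\mid y]$ and $\bigotimes_{b\in J}\sigma_b^y$ is at most $T(x_J)$. Together with Proposition 4.5, this gives

$$
\mathbb E_{y,J}\ \mathrm b\Big((\rho^y)^{R_J},\ \bigotimes_{b\in J}\sigma_b^y\Big)\ \le\ 9\sqrt{\frac{2Kq}m}\ \le\ \frac\gamma8. \tag{3}
$$

**Step 2: decoupling.** Fix $y$ and $J$. By Uhlmann's theorem, the product state in (3) has an extension $\pi$ to $R_JE$ whose Bures distance from $(\rho^y)^{R_JE}$ equals the distance appearing in (3).

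Split $J$ into consecutive $k$-tuples $J_1,\dots,J_g$. The corresponding systems are independent under $\pi$, so

$$
\sum_{j=1}^gI(R_{J_j}:E)_\pi\ \le\ I(R_J:E)_\pi\ \le\ 2q .
$$

Pinsker's inequality yields

$$
\frac1g\sum_{j=1}^g\big\|\pi^{R_{J_j}E}-\pi^{R_{J_j}}\otimes\pi^E\big\|_1\le2\sqrt{q/g}\le\frac\gamma4 .
$$

Now replace $\pi^{R_{J_j}E}$ and $\pi^E$ by the corresponding marginals of $\rho^y$. By (3), each replacement costs at most $\gamma/4$ on average. Thus, for a uniform $k$-tuple $H$ of distinct blocks of $\Omega$,

$$
\mathbb E_{y,H}\ \Big\|(\rho^y)^{R_HE}-\bigotimes_{b\in H}\sigma_b^y\otimes(\rho^y)^E\Big\|_1\le\frac{3\gamma}4. \tag{4}
$$

**Step 3: averaging.** The measured blocks were chosen uniformly and independently of the outcomes. Hence $H$ is uniform among all $k$-tuples of distinct blocks. Averaging over the outcomes leaves the state of the unmeasured systems unchanged.

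Apply Lemma 4.2(a) to the first term in (4). Apply Lemma 4.2(b), within $\Omega$, to the second term. The additional error is at most $3k^2/r\le\gamma/4$. The theorem follows with

$$
\sigma_y=\frac1{|\Omega|}\sum_{b\in\Omega}\sigma_b^y,\qquad \omega_y=(\rho^y)^E. \qquad ∎
$$

### 4.5 Learning guarantees

*Proof of Theorem 2.1.* Apply Theorem 2.2 to the $k+1$ systems $A_1\cdots A_kA_N$. Applying $\mathcal A$ cannot increase the trace distance, which proves (a).

For (b), let $P$ and $P'$ be the distributions of the prediction in the real and ideal experiments. Let $\rho'_p$ be the conditional test state in the ideal experiment. Part (a) and the triangle inequality give

$$
\sum_p|P(p)-P'(p)|\le\gamma,\qquad \sum_pP'(p)\,\|\bar\rho_p-\rho'_p\|_1\le2\gamma .
$$

Since the loss is bounded and Lipschitz,

$$
\sum_pP(p)\,\ell(p,\bar\rho_p)\le\sum_pP'(p)\,\ell(p,\rho'_p)+3\gamma .
$$

The state $\rho'_p$ is the mean of $\sigma$ conditioned on $p$. By Jensen's inequality, the last sum is at most $\int\mathbb E_{p\sim\mathcal A(\sigma^{\otimes k})}\ell(p,\sigma)\,d\mu(\sigma)$. This proves (b).

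For (c), let $\ell(p,\sigma)$ be half the trace-norm distance from $\sigma$ to the set $\{\xi:(p,\xi)\in\mathrm{SUCCESS}_\varepsilon\}$, or $1$ if this set is empty. This is a convex loss. On i.i.d. inputs, its expectation is at most the error probability of $\mathcal A$. By robustness, failure at precision $2\varepsilon$ implies $\ell\ge\varepsilon/2$. Markov's inequality and (b) give the result. ∎

**Remark 4.7** (The role of convexity). Consider a source that chooses $\psi$ from a projective $N$-design and emits $\psi^{\otimes N}$. It uses no quantum memory. Its output is the normalized projector $\Pi_N$ onto the symmetric subspace. Since $\Pi_N\le\Pi_{N-1}\otimes\mathbb I$, every measurement of the training systems leaves a test state whose largest eigenvalue is at most

$$
\operatorname{Tr}\Pi_{N-1}/\operatorname{Tr}\Pi_N=N/(N+d-1).
$$

A purity tester must report "nearly pure" on each input $\psi^{\otimes N}$, and hence on this source. Unless $N=\Omega(d)$, that report is false for the conditional test state. Swap tests solve the i.i.d. problem with a constant number of copies, so part (c) fails for this non-convex task.

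### 4.6 Lower bound for verification

The construction uses the antisymmetric state, the standard obstruction to de Finetti theorems [2]. We group its particles in pairs, so that it imitates copies of a pure product state.

*Proof of Theorem 2.4.* **The task.** Put $n_0=\lfloor q/4\rfloor\ge q/8$ and $s=4n_0$. Each system consists of a label in $\mathbb C^L$ and two registers $U,V$, each equal to $\mathbb C^s\otimes\mathbb C^s$. We call the four factors $\mathbb C^s$ the slots of the system. The honest states are

$$
\frac1L\sum_{j=1}^L|j\rangle\langle j|\otimes|a_j\rangle\langle a_j|\otimes|b_j\rangle\langle b_j|,
$$

where $a_j\in U$ and $b_j\in V$ are arbitrary unit vectors.

For a general state, write $\langle j|\sigma|j\rangle=w_j\sigma_j$ with $\sigma_j$ a state. Let $e(\sigma_j)$ be half the trace-norm distance from $\sigma_j$ to the states separable across $U:V$. Define

$$
\ell(\mathrm{accept},\sigma)=\sum_jw_j\,e(\sigma_j).
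$$

Let $h(M)$ be the maximal expectation of $M$ on separable states. By duality,

$$
\ell(\mathrm{accept},\sigma)=\max_{0\le M_j\le\mathbb I}\ \operatorname{Tr}\Big[\sigma\sum_j|j\rangle\langle j|\otimes\big(M_j-h(M_j)\,\mathbb I\big)\Big]. \tag{5}
$$

The operators in (5) have norm at most one, so $\ell$ is a convex loss.

**Part (a).** Take a batch of $\lceil c\sqrt L\rceil$ copies, for a large constant $c$, and measure their labels. Choose a maximal family of disjoint pairs with equal labels. Apply a swap test to the $U$ registers of each pair, and reject if any test fails. Honest inputs always pass.

Suppose $\ell(\mathrm{accept},\sigma)>1/10$. Call a label bad if $e(\sigma_j)>1/20$. Bad labels have total weight at least $1/20$.

If the $U$ marginal of $\sigma_j$ has an eigenvalue at least $1-\eta$, projecting onto its eigenvector shows that $e(\sigma_j)\le\sqrt\eta$. For a bad label, the purity of this marginal is therefore below $1-1/400$. Its swap test fails with probability at least $1/800$.

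For large $c$, the batch contains at least $2\sqrt L+1$ samples with bad labels with probability at least $1/2$. The uniform distribution minimizes the probability of a collision. Hence two of these samples have equal labels with probability at least $1-e^{-2}$, and in that case some bad pair is tested.

One batch thus rejects with probability bounded below by a universal constant. A constant number of batches reduces the acceptance probability to $1/10$. The soundness error is then at most $1/10$ for every $\sigma$.

**Part (b).** Fix unitaries $u_j$ on $U$ and $v_j$ on $V$ for each label. The source draws the counts $n_1,\dots,n_L$ of $N$ independent uniform labels and stores them classically. It then emits $n_j$ systems with label $j$, for $j=1,\dots,L$ in turn.

- If $n_j\le n_0$, it prepares the totally antisymmetric state of $s$ slots and emits four slots at a time. It applies $u_j\otimes v_j$ to each emitted system. After $n_j$ emissions, it discards the remaining slots.
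- If $n_j>n_0$, it emits copies of $u_j|0\rangle\otimes v_j|0\rangle$. We call such a label overloaded.

Between emissions, the remaining slots lie in an exterior power of $\mathbb C^s$. Its dimension is at most $2^s\le2^q$, so this source has $q$ qubits of memory.

Exchanging two $U$ registers is an even permutation of slots, and so is exchanging two $V$ registers. In both cases above, the systems with label $j$ are therefore supported on $\mathrm{Sym}^{n_j}(U)\otimes\mathrm{Sym}^{n_j}(V)$.

Average over independent Haar-random $u_j$ and $v_j$. By Schur's lemma, the state of these systems becomes the normalized projector onto that subspace. This is also the average of $(a_j\otimes b_j)^{\otimes n_j}$ over Haar-random $a_j$ and $b_j$. After shuffling, the averaged output is thus exactly a mixture of honest i.i.d. inputs. Consequently, for some fixed choice of the unitaries, the verifier accepts with probability at least $9/10$. Fix that choice.

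Let $\mathbb F$ exchange one slot of $U$ with one slot of $V$, and put

$$
M_j=(u_j\otimes v_j)\,\frac{\mathbb I-\mathbb F}2\,(u_j\otimes v_j)^\dagger,\qquad
W=\sum_j|j\rangle\langle j|\otimes\Big(M_j-\frac{\mathbb I}2\Big).
$$

The operator $\mathbb F$ has nonnegative expectation on product states, so $h(M_j)\le1/2$. By (5), $\ell(\mathrm{accept},\sigma)\ge\operatorname{Tr}[W\sigma]$ for every $\sigma$.

If the label of the test system is not overloaded, then $W$ takes the value $1/2$ with certainty. In all cases $W\ge-\mathbb I/2$. By Markov's inequality, the label of the test system is overloaded with probability at most $(N-1)/(Ln_0)\le1/10$. Therefore

$$
\mathbb P[\mathrm{accept}]\cdot\ell(\mathrm{accept},\bar\rho_{\mathrm{accept}})
\ \ge\ \frac12\Big(\frac9{10}-\frac1{10}\Big)-\frac12\cdot\frac1{10}=\frac7{20}. \qquad ∎
$$
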